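# Leader-Follower Density Control of Cohesive Followers by Blind Leaders: Accuracy Limits and Control Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader-follower density control on periodic domains when the leaders never measure the followers. Cohesion among followers can make a feasible target unstable, and we ask how far additional leaders can replace the missing measurement. We work in the continuum model, with $R$ leaders per follower, no limit on the leaders' speed, and fixed, known follower dynamics from a class that includes Morse interactions with short-range repulsion. For every smooth positive target and large $R$, a periodic leader motion brings the followers, from any initial density, to within $O(1/R)$ of the target in dimensions two and three. At every linearly unstable target this order is optimal. On the circle we obtain the $L^2$ error $O(R^{-1/4}\log R)$. For targets near an unstable uniform density, the exponent $1/4$ is optimal, and the error in the maximum norm stays above a constant however large $R$ is.

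## I. Introduction

Steering a large population by means of a second, controllable one is a basic task in swarm robotics, traffic and crowd management. In leader-follower density control, both populations are described by densities, and the leaders must bring the followers to a prescribed profile [2]. Di Lorenzo, Maffettone and di Bernardo [1] added interactions among the followers. They characterized the leader masses for which a target can be made a steady state, and proved local convergence when the interactions are weak compared with diffusion.

Their controller closes the loop on the leaders alone, so the leaders move in the same way whatever the followers do. We call such leaders *blind*. When the followers are cohesive, a feasible target may be unstable, and it is natural to suppose that they must then be measured. We ask whether additional leaders can replace that measurement, and how many a given accuracy requires. The answer depends on the dimension.

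### A. Related works and main contributions

Instability of steady states through cohesion is analyzed in [3]. Unstable states have been stabilized by receding-horizon control [4] and by linearization-based feedback [5]. Both methods measure the density.

Stabilization by open-loop oscillation is the principle of vibrational control [6]. Strong incompressible stirring is known to accelerate diffusion [7] and to suppress aggregation and phase separation [8], [9]. Those results do not apply directly, because leaders generate only gradient fields, which cannot stir the followers without disturbing their density. That loops of densities generate density-preserving maps is the holonomy studied by Abdelgalil and Georgiou [10]. Our design in dimensions two and three combines this idea with Lie-bracket approximation [11] and an argument adapted from [7]. We know of no earlier counterpart of the lower bounds or of the design on the circle.

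Under the assumptions of Section II, our contributions are the following.

1. At every linearly unstable target in dimension $d\le3$, every blind strategy leaves an $L^2$ error of at least $c/R$ for generic initial data (Theorem 3). Exact regulation is therefore impossible there, even locally.
2. For $d=2,3$, the error $C/R$ is attained in the maximum norm, for every smooth positive target and all initial data (Theorem 4).
3. For $d=1$ and $p<\infty$, the $L^p$ error $CR^{-1/(2p)}(\log R)^{2/p}$ is attained in the same generality (Theorem 2). For targets near an unstable uniform density, no blind strategy improves on $cR^{-1/(2p)}$, including $p=\infty$ (Theorem 1).

Section II states the problem. Sections III and IV treat the circle, Section V treats higher dimensions, and Section VI concludes.

## II. Model and Problem Statement

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ with $d\le3$. In the model of [1], divide both densities and the diffusion coefficient by the follower mass $M^F$, and rescale time. This gives

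$$
\mu_t+\nabla\cdot(\mu u)=0,\qquad \rho_t+\nabla\cdot(\rho v)=D\Delta\rho,\qquad v=f^{FL}*\mu+f*\rho. \tag{1}
$$

The follower density $\rho$ has mass one, and the leader density $\mu\ge0$ has mass $R=M^L/M^F$. We keep the rescaled $D>0$ fixed, so increasing $R$ means adding leaders to an unchanged population. Adding a constant to $\mu$ does not affect $v$, so we take $R\ge1$.

As in [1], $f^{FL}=-\nabla G$, where $G$ is the periodization of $\ell e^{-|x|/\ell}$. Throughout, the follower kernel is $f=-\nabla W$, where $W$ is even and Lipschitz and the distribution $\nabla\cdot f$ is bounded below. This covers the Morse kernels of [1], for which $W$ is the periodization of $e^{-|x|/\ell_r}-\zeta e^{-|x|/\ell_a}$, whenever $1/\ell_r\ge\zeta/\ell_a$. For $d=1$, the assumption implies that $f$ has bounded variation. Since $\nabla\cdot f^{FL}$ is also bounded below,

$$
|v|\le\lambda,\qquad \nabla\cdot v\ge-\lambda,\qquad \lambda:=CR\ge1. \tag{2}
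$$

Constants $c,C>0$ never depend on $R$ or on the strategy.

### A. Problem statement

The target $\bar\rho$ is a smooth positive probability density. Initial data range over the set $\mathcal P$ of positive continuous probability densities, with the uniform topology. *Generic* means outside a countable union of closed sets with empty interior. By Baire's theorem, generic data are dense. Since $v$ is bounded, solutions are positive and, for each fixed $R$, uniformly Hölder continuous for $t\ge1$.

**Definition 1.** A *blind strategy* is a continuous function $\mu\ge0$ on $\Omega\times[0,\infty)$, of mass $R$ at all times, chosen independently of $\rho_0$. Its error is

$$
\mathcal E_p(\mu,\rho_0)=\limsup_{t\to\infty}\|\rho(t)-\bar\rho\|_p .
$$

The controller of [1] produces $\mu=\bar\mu+(\mu_0-\bar\mu)e^{-Kt}$, which is a blind strategy.

**Definition 2.** The target is (linearly) *unstable* if some $w$ of zero mean satisfies

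$$
Q(w):=\int\left(Dw^2/\bar\rho+w\,W*w\right)<0 .
$$

If $W$ has a negative Fourier coefficient at a nonzero frequency, every target is unstable for small enough $D$.

### B. Preliminary results

For a smooth positive $\varrho$ and $g$ of zero mean, let $\mathcal V_\varrho g$ be the gradient field solving $\nabla\cdot(\varrho\,\mathcal V_\varrho g)=-g$. A smooth positive strategy is realized in (1) by $u=\mathcal V_\mu\mu_t$. The first lemma is a time-dependent form of the deconvolution in [1].

**Lemma 1.** Let $\tilde\rho(t)$ be a smooth periodic path of positive probability densities, let $b=\mathcal V_{\tilde\rho}\tilde\rho_t$, and define $\psi$, of zero mean, by

$$
\nabla\psi=b+D\nabla\log\tilde\rho-f*\tilde\rho .
$$

If $R>C\sup_t\|\psi\|_{C^{2d+2}}$, then $\tilde\rho$ solves (1) under a smooth positive periodic strategy. For $d=1$, it suffices that $R>C\sup(-\psi_{xx})$.

*Proof.* We need $G*\mu=-\psi+\text{const}$. The Fourier coefficients of $G$ are proportional to $(1+\ell^2|k|^2)^{-(d+1)/2}$, which gives the first claim. For $d=1$, the solution is $\mu=R/2\pi+\psi_{xx}/2-\psi/2\ell^2$, and periodicity gives $|\psi|\le C\sup(-\psi_{xx})$. ∎

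**Lemma 2.** For $0<\tau\le\min(1,t)$ and $1\le p\le\infty$,

$$
\|\rho(t)\|_\infty\le e^{\lambda\tau}\left(\|\bar\rho\|_\infty+C\tau^{-d/(2p)}\|\rho(t-\tau)-\bar\rho\|_p\right).
$$

*Proof.* We use Nash's method [12] for the linear equation with drift $v$. By (2), solutions $g$ of this equation and of its adjoint satisfy $\frac{d}{dt}\|g\|_2^2\le-2D\|\nabla g\|_2^2+\lambda\|g\|_2^2$. Their $L^1$ norms grow at rates at most $0$ and $\lambda$, respectively. Apply Nash's inequality $\|g\|_2^{2+4/d}\le C\|g\|_{H^1}^2\|g\|_1^{4/d}$ on each half of the time interval. This bounds the propagator from $L^1$ to $L^\infty$ by $Ce^{\lambda\tau}\tau^{-d/2}$. Its norm on $L^\infty$ is at most $e^{\lambda\tau}$. Interpolate, and write $\rho=\bar\rho+(\rho-\bar\rho)$. ∎

Given a strategy, $p$ and $\varepsilon$, let $A_T$ be the closed set of $\rho_0\in\mathcal P$ such that $\|\rho(t)-\bar\rho\|_p\le\varepsilon$ for all $t\ge T$. If no $A_T$ with $T\in\mathbb N$ has an interior point, then $\mathcal E_p\ge\varepsilon$ generically.

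From now on, $\rho$ and $\rho'$ denote two solutions under the same strategy, and $w=\rho'-\rho$. Their velocities differ by $f*w$. We write $L^2_0$ for the $L^2$ functions of zero mean.

**Lemma 3.** Let $\rho$ start at an interior point of $A_T$. For every $t_0>0$ and every nonempty open cone in $L^2_0$, there is a solution $\rho'$ starting in $A_T$ with $w(t_0)$ in that cone.

*Proof.* Directional derivatives of $\rho_0\mapsto\rho(t_0)$ are given by the linearized equation. It suffices to show that they are dense in $L^2_0$, since a difference quotient then lies in the cone.

Let $\varphi(t_0)$ be orthogonal to them, and solve the adjoint equation down to time $0$. Then $\varphi(0)$ is constant, and $\|\varphi_t+D\Delta\varphi\|_2\le C_R\|\nabla\varphi\|_2$, where $C_R$ may depend on $R$ and $\rho$. Backward uniqueness [13] states that a solution of this inequality which vanishes at time $0$ vanishes on $[0,t_0]$. Applied to $\varphi-\varphi(0)$, it shows that $\varphi(t_0)$ is constant. ∎

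For $d=1$, we also use a probabilistic representation. Let $F$ be a primitive of $\rho$, normalized so that $F_t+vF_x=DF_{xx}$, and define $F'$ likewise from $\rho'$. The difference $e=F'-F$ is periodic. With $\|e\|:=\max e-\min e$, we have $\|e\|\le1$ and $|f*w|=|\int e(\cdot-y)\,df(y)|\le C\|e\|$.

The *dual process* from $(x,t)$ solves

$$
dY_s=-v(Y_s,t-s)\,ds+\sqrt{2D}\,dB_s,\qquad Y_0=x .
$$

Evaluating all functions at $(Y_s,t-s)$, Itô's formula gives

$$
dF=\sqrt{2D}\,\rho\,dB,\qquad dF'=\rho'\,(f*w)\,ds+\sqrt{2D}\,\rho'\,dB, \tag{3}
$$

and hence

$$
e(x,t)=\mathbb E\,e(Y_s,t-s)-\mathbb E\int_0^s\rho'\,(f*w). \tag{4}
$$

We call $\int_0^s\rho'$ the *cost* of a path. Let $\mathcal C_s$ bound its expectation over all starting points. Let $m_s$ be the probability that independent dual processes from $x$ and $x'$ have not met by time $s$. Joining them when they meet, we obtain from (4)

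$$
|e(x,t)-e(x',t)|\le(m_s+C\,\mathcal C_s)\sup_{[t-s,t]}\|e\|. \tag{5}
$$

## III. Accuracy Analysis

Before designing a strategy on the circle, we determine what no strategy can achieve.

**Theorem 1 (Lower bound on the circle).** Let $d=1$, and suppose that the uniform density $\rho_*=1/2\pi$ is unstable. There are $\alpha,c>0$ with the following property. If $\|\bar\rho-\rho_*\|_\infty\le\alpha$ and $1\le p\le\infty$, then every blind strategy satisfies

$$
\mathcal E_p(\mu,\rho_0)\ge cR^{-1/(2p)}\quad\text{for generic }\rho_0 .
$$

*Proof.* For small $\alpha$, put $\tau=1/\lceil\lambda/\alpha\rceil$ and $\varepsilon=\alpha(\alpha\tau)^{1/(2p)}$. Suppose that $\rho$ starts at an interior point of $A_T$, and let $\rho'$ start in $A_T$. Constants below do not depend on $\alpha$ or $p$.

*Step 1: the dual process sees an almost uniform density.* Lemma 2 gives $\rho,\rho'\le\rho_*+C\alpha$ after time $T+\tau$. Fix $x$ and $t\ge T+1$. By the choice of $\varepsilon$, some $x'$ with $|x-x'|\le\sqrt{\alpha\tau}$ has $\rho(x',t)\ge\rho_*-2\alpha$.

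By (2), dual processes driven by the same Brownian motion separate by at most the factor $e^{\lambda s}$. Taking difference quotients in $F(x',t)=\mathbb E\,F(Y^{x'}_s,t-s)$ therefore gives

$$
\rho(x',t)\le e^{\lambda s}\,\mathbb E\,\rho(Y^{x'}_s,t-s).
$$

Together with the upper bound on $\rho$, this yields $\mathbb E|\rho(Y_s^{x'})-\rho_*|^2\le C\alpha$ for $s\le\tau$. Moreover, by (3) and the Itô isometry,

$$
2D\,\mathbb E\int_0^\tau|\rho(Y^x_s)-\rho(Y^{x'}_s)|^2ds\le\mathbb E|F(Y^x_\tau)-F(Y^{x'}_\tau)|^2\le C\alpha\tau .
$$

Summing over $1/\tau$ intervals by the Markov property, we get, for every $x$ and $t\ge T+2$,

$$
\mathbb E\int_0^1|\rho(Y_s,t-s)-\rho_*|^2ds\le C\alpha. \tag{6}
$$

The same bound holds for $\rho'$ along its own dual process. The two drifts differ by at most $C\alpha$, so by Girsanov's theorem the two laws differ by at most $C\alpha$ in total variation. Thus (6) also holds for $\rho'$ along $Y$.

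*Step 2: comparison with the linearized dynamics.* Put $E(z,t)=e(x,t)$, where $z=F(x,t)\in\mathbb R/\mathbb Z$. Let $Z_s=F(Y_s,t-s)$, $\bar Z_s=z+\sqrt{2D}\rho_*B_s$ and $\delta=\alpha^{1/3}$. By (3), (6) and Doob's inequality,

$$
\mathbb P\left(\sup_{s\le1}|Z_s-\bar Z_s|>\delta\right)\le C\delta. \tag{7}
$$

Fix $t_0\ge T+2$ and let $N=\|e(t_0)\|$. By (4) and Gronwall's inequality, $\|e\|\le CN$ on $[t_0,t_0+1]$. Define

$$
\omega(t)=\sup_{|z-z'|\le\delta}|E(z,t)-E(z',t)|.
$$

For two such starting points, (7) and the reflection principle give $m_s\le C\delta/\sqrt s$. Taking $s=\delta^{2/3}$ in (5) gives $\omega\le C\delta^{2/3}N$ on $[t_0+\delta^{2/3},t_0+1]$.

Let $(\mathcal KE)(z)=\int E(z-\rho_*y)\,df(y)$. Since $\|\rho-\rho_*\|_1\le\delta$, we have $|f*w-\mathcal KE|\le C\omega$. In (4), replace $Z$ by $\bar Z$, $\rho'$ by $\rho_*$, and $f*w$ by $\mathcal KE$. By (6) and (7), the total error is at most $C(\omega(t_0)+\delta^{2/3}N)$. What results is the integral form of

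$$
E_t=D\rho_*^2E_{zz}-\rho_*\mathcal KE .
$$

Let $S$ be the time-one map of this equation. Gronwall's inequality gives

$$
\|E(t_0+1)-SE(t_0)\|\le C\left(\omega(t_0)+\delta^{2/3}N\right). \tag{8}
$$

*Step 3: growth.* On continuous functions modulo constants, $S$ is compact. Its eigenvalues are $\exp[-k^2(D+\rho_*\widehat W(k))]$ for $k\neq0$, where $\widehat W(k)=\int We^{-ikx}dx$. By instability, the largest one, $\theta$, exceeds $1$. Write $E=E^++E^-$, where $E^+$ is the spectral component for $\theta$. Choose an equivalent norm in which $S$ has norm less than $\theta$ on the complementary subspace.

Let $E_n=E(T+2+n)$. By Lemma 3, we can choose $\rho'$ with $\|E_0^-\|<\delta\|E_0^+\|$. As $E_0^+$ is a trigonometric polynomial of bounded degree, $\omega(T+2)\le C\delta\|E_0\|$. Step 2 now gives

$$
\|E_{n+1}-SE_n\|\le C\delta^{2/3}\max_{j\le n}\|E_j\| .
$$

For small $\alpha$, induction yields $\|E_n^-\|\le\|E_n^+\|$ and $\|E_{n+1}^+\|\ge\frac{1+\theta}2\|E_n^+\|$. This contradicts $\|e\|\le1$. ∎

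**Remark 1.** The obstruction is due to blindness. Suppose the target is feasible with a leader density $\bar\mu>0$. The finite measure $\nu=(W/\ell^2-W_{xx})/2$ satisfies $G*\nu=W$. The feedback $\mu=\bar\mu-\nu*(\rho-\bar\rho)$ therefore gives $v=D(\log\bar\rho)_x$, and $\|\rho/\bar\rho-1\|_\infty$ decreases to zero. This feedback is admissible, with zero error, on a neighborhood of $\bar\rho$.

### A. Example

The strong Morse kernel of [1] has $\ell_r=\pi/15$, $\ell_a=\pi/2$ and $\zeta=2$, so

$$
\widehat W(1)=\frac{2\ell_r}{1+\ell_r^2}-\frac{2\zeta\ell_a}{1+\ell_a^2}\approx-1.41 .
$$

The uniform target is feasible for every leader mass, but it is unstable for $D\le0.22$. In that range, no number of blind leaders brings the maximum error below a fixed positive constant on an open set of initial data.

## IV. Control Design

We stay on the circle and construct a periodic solution $\tilde\rho$ that attracts all others. We apply (5) with $\rho'=\tilde\rho$, so the dual process must forget its starting point at small cost.

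By (3), its mass coordinate gains variance at the rate $2D\tilde\rho^2$, while cost accrues at the rate $\tilde\rho$. We therefore make it move where the followers are compressed, and wait in narrow gaps where they are almost absent. A recursive schedule achieves this with only logarithmically many gaps at a time.

### A. Leader control design

Fix a large number $H$ and a large power of two $n$, both independent of $R$. Constants depending on them are written $C'$. For a large integer $L$, put $a=2^{-L}$ and $\Lambda=L^2$. The multiples of $a$ in an auxiliary circle $\mathbb R/\mathbb Z$ are called *sites*. The *window* of a site $j$ is the arc $|y-j|\le a/2$.

*Barriers.* Let $\chi\ge0$ be smooth, even, nonincreasing in $|y|$ and supported in $(-\frac14,\frac14)$. We require it to equal $1$ on $[-\frac1{40},\frac1{40}]$ and to be concave on $\{\chi\ge\frac14\}$. Let $\chi_1\ge0$ be smooth, even, nonzero and supported in $\frac14<|y|<\frac12$. Set

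$$
q_*(y)=\exp\left[-\Lambda\chi(y/a)+\beta\chi_1(y/a)\right],
$$

where $\beta\in[0,C]$ is chosen so that $q_*$ has mean one on $[-a/2,a/2]$. In the window of $j$, put

$$
q(y,t)=\theta_j(t)+(1-\theta_j(t))\,q_*(y-j).
$$

The barrier at $j$ is *lowered* if $\theta_j=1$ and *raised* if $\theta_j=e^{-\Lambda}$. The mass coordinate is $z=\int_0^yq$. It agrees with $y$ at sites and at window endpoints, and within each window $y-z$ is odd about the site.

*Squeezes.* A squeeze at $j$ deforms the identity linearly into a diffeomorphism $\Sigma$, which is a fixed smooth profile rescaled by $a$. We require $\Sigma_y=1/H$ on $[j-a,j+a]$, $1/H\le\Sigma_y\le2$ everywhere, and $\Sigma(y)=y$ outside $[j-3a,j+3a]$.

*The density.* Let $\bar X$ be the inverse distribution function of $\bar\rho$. With $\Sigma$ denoting the current deformation, define

$$
\Theta=\bar X\circ\Sigma+\vartheta(t),\qquad \tilde\rho(\Theta(y,t),t)=q/\Theta_y .
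$$

The rotation $\vartheta$ is chosen so that the velocity $b$ of points with fixed $z$ has zero spatial mean. Then $b$ is the field of Lemma 1, and we may take $F'=z$. We have $\Theta_y\le C$ everywhere, and $\Theta_y\le C/H$ on a squeezed interval.

*The schedule.* Moves are performed smoothly, one at a time. Each move and each pause lasts time $\Lambda$, so we can arrange $|\dot\theta_j|\le C\theta_j$. The procedure $P_k(j)$ is called when the only raised barriers in $[j-2^ka,j+2^ka]$ are those at its center and endpoints.

- $P_0(j)$: squeeze at $j$, lower the barrier at $j$, pause, and undo the two moves in reverse order.
- $P_k(j)$ for $k\ge1$, with $r=2^{k-1}a$: raise the barriers at $j\pm r$, repeat the sequence $P_{k-1}(j),P_{k-1}(j-r),P_{k-1}(j+r)$ a total of $\Lambda$ times, and lower the barriers at $j\pm r$.

The multiples of $1/n$ are the *main sites*, and initially only their barriers are raised. Let $2^Ka=1/n$. A *sweep* performs $P_K(j)$, followed by a *main pause*, for each main site $j\ne0$. One period consists of $\Lambda$ sweeps and has length $T=e^{O(L\log L)}$.

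The dual process runs backward in time. The leaders therefore execute the schedule in reverse, so that the dual process meets it in the order described.

**Lemma 4.** The path $\tilde\rho$ is periodic and satisfies $\|\tilde\rho-\bar\rho\|_p\le C'(La)^{1/p}$. It solves (1) under a smooth positive periodic strategy whenever $R\ge C'\Lambda/a^2$.

*Proof.* At fixed $z$, in the window of $j$,

$$
|y_t|=q^{-1}\Big|\int_j^yq_t\Big|\le Ca\,\theta_j/q\le Ca. \tag{9}
$$

Each move therefore changes $\vartheta$ by $O(\Lambda a^2)$. The procedure $P_0$ retraces its path, so its net contribution is zero. Outside $P_0$, raising a barrier contributes an amount depending only on the site, and lowering it cancels that amount. At most $n+2L$ barriers are raised at once. Hence $\vartheta$ is periodic, and $|\vartheta|\le a$ for large $L$.

The density is bounded by $C'$ and equals $\bar\rho(\cdot-\vartheta)$ outside a set of length $C'La$. This gives the $L^p$ bound.

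With $\varpi=(1-\theta_j)q_*/q\in[0,1]$, we have $(\log q)_y=\varpi(\log q_*)_y$ and

$$
(\log q)_{yy}=\varpi(\log q_*)_{yy}+\varpi(1-\varpi)(\log q_*)_y^2. \tag{10}
$$

Thus $|(\log q)_y|\le C\Lambda/a$ and $(\log q)_{yy}\ge-C\Lambda/a^2$. The chain rule gives $(\log\tilde\rho)_{xx}\ge-C'\Lambda/a^2$. Since $-b_x$ is the time derivative of $\log\tilde\rho$ at fixed $z$, (9) gives $|b_x|\le C'\Lambda$. Finally, $|(f*\tilde\rho)_x|\le C'$. Lemma 1 now applies. ∎

### B. Follower stability analysis

Let $\rho$ be any solution under this strategy, $Y$ its dual process, and $Z=F'(Y)$. Call a quantity *negligible* if it is $O(e^{-c\Lambda})$ as $L\to\infty$, with constants that may depend on $H$ and $n$. Multiplication by a fixed power of $T$ or $1/a$ preserves this property.

We say that $Z$ is *held* at a raised barrier $j$ if $|Z-j|\le e^{-\Lambda/2}$. This zone lies where $\chi\ge\frac14$, because each component of the set where $\frac14\le\chi\le\frac13$ has mass at least $cae^{-\Lambda/3}$. In the zone, $\tilde\rho$ is negligible, and $\log q$ is convex by (10).

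**Lemma 5.** For large $L$, the following hold conditionally on the past.

(i) Let $I$ be an arc between two sites, with $|I|\le c$. Suppose $\Theta_y\le\sigma\le C$ on $I$ during some time interval. The expected cost incurred in that interval before $Z$ leaves $I$ is at most $C\sigma|I|^2$.

(ii) During a complete pause, $Z$ hits the site of a raised barrier, except with negligible probability.

(iii) After hitting such a site, $Z$ remains held until the lowering of that barrier begins or time $4T$ has elapsed, except with negligible probability.

*Proof.* (i) Let $z_0$ be a window endpoint next to $I$, and put

$$
U(z,t)=-\int_{z_0}^z\big(y(z',t)-z_0\big)\,dz' .
$$

On $I$, we have $|U|\le C|I|^2$, $|U_z|\le C|I|$ and $U_{zz}=-1/q$. Complete windows contribute nothing to $U_t$, by oddness. Since $dz=q\,dy$, (9) gives $|U_t|\le Ca^2\theta_j\le Ca^2\tilde\rho$ in the window of $j$. By (3), the drift of $U(Z_s,t-s)$ is at most

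$$
\tilde\rho\,\big(Ca^2+C|I|-D/\Theta_y\big)\le-D\tilde\rho/(2\sigma).
$$

Optional stopping proves (i).

For the other two claims, $q$ is static on the relevant arc. If $U_z=g(y)$, the drift of $U(Z)$ is

$$
\tilde\rho\,\big(Dg_y/\Theta_y+g\,(f*w)\big). \tag{11}
$$

(ii) Between consecutive raised barriers, solve $g_y=-1/q-M|g|$, with $g=0$ at the midpoint and $M$ a large constant. Then (11) is at most $-D/\Theta_y^2\le-c$. We have $q(y)\le Cq(y')$ whenever $y'$ lies between the midpoint and $y$. Hence $q|g|\le C$, and $U$ has bounded oscillation. The expected hitting time, truncated at the end of the pause, is thus at most $C$ from every point. Iterating Markov's inequality over the time $\Lambda$ proves (ii).

(iii) Take $j=0$ and $U(0)=0$. Choose $g$ smooth and odd, with $g\ge0$ for $y\ge0$ and $|g_y|\le C$. On $[a/40,a/2]$, require $g_y=-1$ and $a\le g\le2a$. Then (11) is negative for $|y|\ge a/40$, and it is at most $C'e^{-\Lambda}$ elsewhere. Moreover, $U\ge0$, and $U\ge ae^{-\Lambda/2}/2$ at the ends of the holding zone. The escape probability is therefore at most $C'Te^{-\Lambda/2}/a$. ∎

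**Theorem 2 (Blind control on the circle).** Let $d=1$. For every target and all sufficiently large $R$, there is a smooth positive periodic blind strategy such that

$$
\mathcal E_p(\mu,\rho_0)\le CR^{-1/(2p)}(\log R)^{2/p}\qquad\text{for all }\rho_0\in\mathcal P,\ 1\le p<\infty .
$$

*Proof.* Take the largest $L$ with $C'L^24^L\le R$. Then $La\le C'R^{-1/2}\log^2R$. By Lemma 4, it suffices to show that $\rho-\tilde\rho\to0$ uniformly.

Start a dual process at any $(x,t)$ with $t\ge4T$, and follow it for time $4T$. The exceptional events of Lemma 5 are called *failures*.

*Step 1: capture.* Wait until $Z$ hits a main site $j$ while $P_K(j)$ is not running. By Lemma 5(ii), this happens by the end of the first complete main pause, barring failure. At most one call of $P_K$ precedes that pause, so until then $Z$ stays in an arc of length $2/n$. By Lemma 5(i), this stage has expected cost at most $C/n^2$.

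*Step 2: a random walk.* Once at a site $j$, the process is held until $P_0(j)$ begins to lower its barrier. It then reaches $j\pm a$ by the end of the pause and is held there. The interval is squeezed during this step, so the expected cost is at most $Ca^2/H$. By (3), the mean displacement is also $O(a^2/H)$.

The visited sites thus form a walk with steps $\pm a$, each with conditional probability $\frac12+O(a/H)$. For the following estimates, continue the walk with fair steps after a failure. Take $H$ large, and apply optional stopping to the displacement and its square. For $r\le1$ a multiple of $a$, the walk needs on average at most $2r^2/a^2$ steps to move a distance $r$. It does so in either direction with probability at least $1/3$.

*Step 3: the recursion.* Suppose $Z$ is held at $j$ when $P_k(j)$ is called. We count it as a further failure if $Z$ is not at $j\pm2^ka$ when the repetitions end. In the absence of earlier failures, each repetition takes the walk from $j$ to $j\pm2^{k-1}a$. From there it goes to an endpoint, where it stays, or returns to $j$. The return has conditional probability at most $2/3$. The probability that the first failure occurs in this way at a given call is therefore at most $(2/3)^\Lambda$.

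There are $e^{O(L\log L)}$ calls and moves, so the probability of any failure is negligible.

*Step 4: absorption.* Each sweep moves a walk at a nonzero main site to a neighboring main site at least once. The barrier at $0$ is never lowered. Every $n$ sweeps thus absorb the walk at $0$ with conditional probability at least $3^{-n}$. By time $3T$, a full period has passed since capture, and $Z$ is held at $0$ except with negligible probability.

The expected number of steps before absorption is at most $2/a^2$. The expected costs incurred while held, or after a failure, are negligible. Hence

$$
\mathcal C_{4T}\le C/n^2+C/H+o(1).
$$

*Step 5: meeting.* Except with negligible probability, two independent dual processes are both held at $0$ throughout a main pause in $[3T,4T]$. Their distance is then at most $Ca$. During this pause,

$$
v=D\bar\rho(\cdot-\vartheta)\,(\log q)_y+O(1).
$$

In the holding zone, $(\log q)_y$ is nondecreasing and bounded by $C\Lambda/a$. Hence $v(x')-v(x)\ge-C\Lambda$ for $x<x'$ in that zone. Until the processes meet, their distance is dominated by a Brownian motion with drift $C\Lambda$, started at $Ca$. Since $a\Lambda\to0$, they meet with probability $1-o(1)$, so $m_{4T}=o(1)$.

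Fix $n$ and $H$ large, and then take $L$ large. By (5), $\|e(t)\|\le\frac12\sup_{[t-4T,t]}\|e\|$, so $\|e(t)\|\to0$. Since $e_x=\tilde\rho-\rho$ is uniformly Hölder continuous, it tends to zero uniformly. ∎

## V. Extension to Higher Dimensions

For two solutions, put $h=w/\rho$ and $b=v-D\nabla\log\rho$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho\,dx)$. Equation (1) gives

$$
\rho\,(h_t+b\cdot\nabla h)=\nabla\cdot(\rho J),\qquad J=D\nabla h-(1+h)\,f*w, \tag{12}
$$

and consequently

$$
\frac d{dt}\|h\|_\rho^2\le-D\|\nabla h\|_\rho^2+C\|w\|_1^2\left(1+\|h\|_\rho^2\right). \tag{13}
$$

### A. Accuracy analysis

**Theorem 3 (General lower bound).** Let $d\le3$, and let $\bar\rho$ be unstable. There is $c_*>0$ such that every blind strategy satisfies $\mathcal E_2(\mu,\rho_0)\ge c_*/R$ for generic $\rho_0$.

*Proof.* Take $p=2$ and $\varepsilon=c_*/R$. Suppose that $\rho$ starts at an interior point of $A_T$, and let $\rho'$ start in $A_T$. For $t\ge T+1$, Lemma 2 with $\tau=1/R$ gives $\rho,\rho'\le C$.

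*Step 1: corrected modes.* Consider

$$
\mathcal A\phi=D\bar\rho^{-1}\nabla\cdot(\bar\rho\nabla\phi)+W*\nabla\cdot(\bar\rho\nabla\phi).
$$

Modulo constants, $\mathcal A$ is self-adjoint with compact resolvent for the inner product $\int\bar\rho\nabla\phi\cdot\nabla\varphi$. Its quadratic form is $-Q(\nabla\cdot(\bar\rho\nabla\phi))$. It has an orthonormal basis of smooth eigenfunctions $\phi_k$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. Instability means that $\gamma_1>0$.

Put $r=\rho-\bar\rho$, $\xi=\mathcal V_{\bar\rho}r$ and $\hat v=v-D\nabla\log\bar\rho$. Since $\hat v$ is a gradient, (1) gives

$$
\xi_t=\hat v-\mathcal V_{\bar\rho}\nabla\cdot(rv)+D\,\mathcal V_{\bar\rho}\Delta r .
$$

By elliptic regularity, $\|\xi\|_{H^1}\le C\varepsilon$. The last two terms are $O(R\varepsilon)$ in $L^2$ and $O(\varepsilon)$ in $H^{-1}$, respectively.

Define $a_k=\int w\,(\phi_k-\xi\cdot\nabla\phi_k)$. Differentiation gives

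$$
\begin{aligned}
\dot a_k={}&\gamma_k\int w\phi_k+\int w\,(\hat v-\xi_t)\cdot\nabla\phi_k+\int(\rho'-\bar\rho)(f*w)\cdot\nabla\phi_k\\
&-\int\big(wv-D\nabla w+\rho'f*w\big)\cdot\nabla(\xi\cdot\nabla\phi_k).
\end{aligned}
$$

With $\Gamma=\|\nabla h\|_\rho^2+R^{-1}\|\nabla w\|_2^2+\|w\|_2^2$, it follows that

$$
|\dot a_k-\gamma_ka_k|\le C_k\varepsilon\left(R\|w\|_2+\|\nabla w\|_2\right)\le C_kc_*\sqrt\Gamma. \tag{14}
$$

*Step 2: finitely many modes suffice.* Let $m=\frac12\min\bar\rho$ and $g=w/\max(\rho,m)$. Then $\nabla g=\nabla h$ on $\{\rho>m\}$, and $\nabla g=\nabla w/m$ on the complement, which has measure at most $C\varepsilon^2$. Since $\varepsilon R\le1$, Hölder's inequality gives $\|g\|_{W^{1,4/3}}\le C\sqrt\Gamma$.

For $d\le3$, the space $W^{1,4/3}$ embeds in $L^{12/5}$. Hence

$$
\|w-\bar\rho g\|_2\le\|r\|_{12}\|g\|_{12/5}\le C\varepsilon^{1/6}\sqrt\Gamma .
$$

It also embeds compactly in $L^2$, and the functionals $\int\bar\rho g$ and $\int\bar\rho g\phi_k$ separate points. For each $\eta>0$, compactness therefore gives an $N$ such that, with $\mathbf a=(a_1,\dots,a_N)$,

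$$
\|w\|_2\le\big(\eta+C_\eta\varepsilon^{1/6}\big)\sqrt\Gamma+C_\eta|\mathbf a|. \tag{15}
$$

By (2), $\frac d{dt}\|w\|_2^2\le-D\|\nabla w\|_2^2+CR\|w\|_2^2$. Put $y=\|h\|_\rho^2+R^{-1}\|w\|_2^2$. Fixing $\eta$ small and then taking $c_*$ small, we obtain from (13) and (15)

$$
\dot y\le-\tfrac D2\Gamma+C|\mathbf a|^2+C\varepsilon^2y. \tag{16}
$$

*Step 3: growth.* Choose $\gamma\in(0,\gamma_1)$ that is not an eigenvalue, and set

$$
V=\sum_{k\le N}\operatorname{sgn}(\gamma_k-\gamma)\,a_k^2-\kappa y .
$$

By (14) and (16),

$$
\dot V-2\gamma V\ge(c-C\kappa)|\mathbf a|^2-Cc_*|\mathbf a|\sqrt\Gamma+\tfrac{\kappa D}2\Gamma+\kappa(2\gamma-C\varepsilon^2)y .
$$

This is nonnegative if $\kappa$, and then $c_*$, is small. Since $V\le|\mathbf a|^2$ is bounded above, we must have $V(T+1)\le0$.

However, at time $T+1$ the condition $V>0$ defines an open cone of $w\in L^2_0$. To see that it is nonempty, put $h_1=-\bar\rho^{-1}\nabla\cdot(\bar\rho\nabla\phi_1)$ and $w=\rho\,(h_1-\int\rho h_1)$. Then $a_k=\delta_{1k}+O(\varepsilon)$ and $y\le C$, so $V>0$. This contradicts Lemma 3. ∎

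### B. Control design

**Lemma 6.** Let $d\in\{2,3\}$ and $\kappa>0$. For all large integers $n$, there is a smooth loop of densities $\varrho(s)$, $0\le s\le1$, equal to $\bar\rho$ near both ends, with the following properties.

(i) In every $C^m$ norm, $\varrho-\bar\rho=O(1/n)$ and $\mathcal V_\varrho\varrho_s=O(n)$.

(ii) The flow maps of $\mathcal V_\varrho\varrho_s$ and their inverses are Lipschitz, uniformly in $n$ and $s$.

(iii) The time-one map $\Psi$ satisfies, for all $g_1,g_2$ of zero $\bar\rho$-mean,

$$
\Big|\int\bar\rho\,(g_1\circ\Psi^{-1})\,g_2\Big|\le\kappa\|\nabla g_1\|_{\bar\rho}\|\nabla g_2\|_{\bar\rho}. \tag{17}
$$

*Proof.* Consider the shear $x\mapsto x+M\sin(x_{i+1})\mathbf e_i$, with indices modulo $d$. By the Riemann–Lebesgue lemma, composition with it converges weakly on $L^2$ to averaging in $x_i$ as $M\to\infty$. Taking these limits successively, products of $d$ shears approximate averaging over $\Omega$. The associated bilinear forms converge uniformly on $H^1$ balls, which are compact in $L^2$.

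By Moser's theorem [14], a smooth diffeomorphism carries the uniform density to $\bar\rho$. After conjugation, (17) holds with $\kappa/2$ for a product of $d$ time-one flows of smooth fields $X$ with $\nabla\cdot(\bar\rho X)=0$. By compactness again, it holds with $\kappa$ for every $\bar\rho$-preserving diffeomorphism uniformly close to that product. It remains to approximate each of these flows by a loop.

Let $\Pi$ project vector fields onto $\{\nabla\cdot(\bar\rho X)=0\}$ along gradients. Given gradients $X_1,X_2$, put $g_i=-\nabla\cdot(\bar\rho X_i)$ and $\varrho=\bar\rho+s_1g_1+s_2g_2$. Traversing a square of side $1/n$ in the $(s_1,s_2)$-plane produces the commutator of the flows of $\partial_{s_i}+\mathcal V_\varrho g_i$. On $\Omega$, this map is

$$
\mathrm{id}+n^{-2}\big([X_1,X_2]+\text{a gradient}\big)+O(n^{-3})\quad\text{in }C^1 .
$$

It preserves $\bar\rho$, so the coefficient of $n^{-2}$ equals $\Pi[X_1,X_2]$.

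Next,

$$
[\nabla e^{ik\cdot x},\nabla e^{il\cdot x}]=-i(k\cdot l)(l-k)e^{i(k+l)\cdot x}.
$$

For fixed $k+l$, take $k=M\mathbf e_i$ and $k=(M+1)\mathbf e_i$, with $M$ large. The span of the two resulting vectors contains $\mathbf e_i$. Thus every trigonometric polynomial field $\hat X$ is a finite sum of brackets of gradients.

Concatenate the corresponding squares and repeat them $n^2$ times. This is a convergent Euler scheme for the time-one flow of $\Pi\hat X$. Its Lipschitz constants are at most $(1+C/n^2)^{n^2}(1+C/n)$. The loop has length $O(n)$, so a smooth parametrization that stops at the corners gives (i). Finally, choose $\hat X$ so that $\Pi\hat X$ is close to $\Pi X=X$ in $C^1$. ∎

**Theorem 4 (Blind control for $d=2,3$).** Let $d\in\{2,3\}$. For every target and all sufficiently large $R$, there is a smooth positive periodic blind strategy such that $\mathcal E_\infty(\mu,\rho_0)\le C/R$ for all $\rho_0\in\mathcal P$.

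*Proof.* Let $\tilde\rho$ have period $3\tau$. It equals $\bar\rho$ on $[0,\tau]$ and $[2\tau,3\tau]$, and traverses the loop of Lemma 6 in between. We will fix $\kappa$ and $\tau$ independently of $n$. Lemma 1 then realizes $\tilde\rho$ with $n$ proportional to $R$, so that $\|\tilde\rho-\bar\rho\|_\infty\le C/R$.

Apply (12) and (13) with $\rho=\tilde\rho$ and any other solution $\rho'$. Since $\|w\|_1\le\min(2,\|h\|_\rho)$, we have

$$
\|J\|_\rho\le D\|\nabla h\|_\rho+C\|h\|_\rho,\qquad \frac d{dt}\|h\|_\rho^2\le-D\|\nabla h\|_\rho^2+C\|h\|_\rho^2 ,
$$

where $C$ depends only on $D$ and $\|f\|_\infty$.

We claim that each period multiplies $\|h\|_\rho^2$ by at most $1-\tau$. Suppose not, and scale $h$ and $J$ so that $\|h(0)\|_\rho=1$. Then $\|h\|_\rho^2=1+O(\tau)$ throughout the period, and

$$
\int_0^{3\tau}\|\nabla h\|_\rho^2\,dt\le C_1\tau ,
$$

with $C_1$ independent of $\kappa$, $n$ and $\tau\le1$. Choose $t_1\in[0,\tau]$ and $t_2\in[2\tau,3\tau]$ with $\|\nabla h(t_i)\|_\rho^2\le C_1$.

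Let $\varphi_t+b\cdot\nabla\varphi=0$, with $\varphi(t_1)=h(t_1)$. Lemma 6(ii) gives $\|\nabla\varphi\|_\rho\le C_\kappa$. By (12), $\frac d{dt}\int\rho h\varphi=-\int\rho J\cdot\nabla\varphi$. Therefore

$$
1-C_\kappa\tau\le\int\bar\rho\,h(t_2)\,\big(h(t_1)\circ\Psi^{-1}\big)\le\kappa C_1 ,
$$

where the last inequality is (17). This is impossible for $\kappa=1/(2C_1)$ and small $\tau$, which proves the claim.

Thus $\rho'-\tilde\rho\to0$ exponentially in $L^2$. By uniform Hölder continuity, it also tends to zero uniformly. ∎

## VI. Conclusions

At an unstable target, blind leaders cannot achieve exact regulation, but additional leaders make the $L^2$ error arbitrarily small. Accuracy $\varepsilon$ requires a leader-to-follower ratio of order $\varepsilon^{-1}$ in dimensions two and three. On the circle, for targets near an unstable uniform density, it requires order $\varepsilon^{-4}$ up to logarithms, and arbitrarily small error in the maximum norm cannot be achieved.

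Several limitations remain. On the circle, a logarithmic factor separates the two bounds. For unstable targets not covered by Theorem 1, we prove only the lower bound $c/R$. The designs use the follower kernel, place no limit on the leaders' speed, and are analyzed only in the continuum. The schedule on the circle also has a long period, $e^{O(\log R\log\log R)}$. The best accuracy under a prescribed leader speed or convergence rate remains open.

## References

[1] B. Di Lorenzo, G. C. Maffettone, and M. di Bernardo, "Leader-follower density control of multi-agent systems with interacting followers: Feasibility and convergence analysis," arXiv:2604.11353, 2026.

[2] G. C. Maffettone, A. Boldini, M. Porfiri, and M. di Bernardo, "Leader–follower density control of spatial dynamics in large-scale multiagent systems," *IEEE Trans. Autom. Control*, vol. 70, pp. 6783–6798, 2025.

[3] J. A. Carrillo, R. S. Gvalani, G. A. Pavliotis, and A. Schlichting, "Long-time behaviour and phase transitions for the McKean–Vlasov equation on the torus," *Arch. Ration. Mech. Anal.*, vol. 235, 2020.

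[4] S. Bicego, D. Kalise, and G. A. Pavliotis, "Computation and control of unstable steady states for mean field multiagent systems," arXiv:2406.11725, 2024.

[5] D. Kalise, L. M. Moschen, and G. A. Pavliotis, "Linearization-based feedback stabilization of McKean–Vlasov PDEs," arXiv:2507.12411, 2025.

[6] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[7] P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš, "Diffusion and mixing in fluid flow," *Ann. of Math.*, vol. 168, 2008.

[8] A. Kiselev and X. Xu, "Suppression of chemotactic explosion by mixing," *Arch. Ration. Mech. Anal.*, vol. 222, 2016.

[9] Y. Feng, Y. Feng, G. Iyer, and J.-L. Thiffeault, "Phase separation in the advective Cahn–Hilliard equation," *J. Nonlinear Sci.*, vol. 30, 2020.

[10] M. Abdelgalil and T. T. Georgiou, "The holonomy of optimal mass transport: The smooth case," arXiv:2608.15585, and "A Ballantine-type factorization of diffeomorphisms," arXiv:2609.06180, 2026.

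[11] J. Kurzweil and J. Jarník, "Limit processes in ordinary differential equations," *Z. Angew. Math. Phys.*, vol. 38, 1987.

[12] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[13] C. Bardos and L. Tartar, "Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines," *Arch. Ration. Mech. Anal.*, vol. 50, 1973.

[14] J. Moser, "On the volume elements on a manifold," *Trans. Amer. Math. Soc.*, vol. 120, 1965.
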